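\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mom}[2]{\bigl[#1\bigr]_{#2}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}

\title{The Non-Invariant Part of a Kernel Predictor\\ Provably Corrects Feature Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature averaging makes a trained predictor invariant by splitting it as $f=\bar f+f^\perp$ and deleting $f^\perp$. We ask whether the deleted part is of any use. For kernel ridge regression with a dot-product kernel in high dimension $d$, at any polynomial sample size $n$, we show that the size of $f^\perp$ in each harmonic degree measures how much training has shrunk the target in that degree. Dividing by it gives a correction to feature averaging that requires no knowledge of the data, kernel, ridge, sample size or noise level. Once the linear part of the target is learned, the correction is asymptotically never harmful. It then learns invariant polynomials of degree $L$ as soon as $n$ dominates the dimension of the space of such polynomials, whereas feature averaging needs order $d^L$ examples for every group. No rule that sees only $\bar f$ has the same guarantee. Given $n$, the deleted part also reveals the test error without labels.
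\end{abstract}

\section{Introduction}

A symmetry can be imposed on a model that has already been trained, by averaging its predictions over the group. Elesedy~\cite{elesedy} studied this operation, called feature averaging, for kernel ridge regression (KRR). The predictor decomposes as $f=\bar f+f^\perp$, where $\bar f$ is its average. If the target is invariant, deleting $f^\perp$ lowers the test error by exactly $\norm{f^\perp}^2$.

In high dimension this gain is modest. Mei, Misiakiewicz and Montanari~\cite{mmm} showed that training with an invariant kernel can divide the sample complexity by a power of the dimension, and that averaging after training does not. It is tempting to conclude that the larger gain is lost once training is over.

In these analyses $f^\perp$ is pure error. Our question is the following.
\begin{quote}
\emph{Does $f^\perp$ contain information that can be used to improve $\bar f$?}
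\end{quote}
A short calculation suggests that it might. Suppose $f$ is the minimum norm interpolant of noiseless values of an invariant $f^*$ in the reproducing kernel Hilbert space (RKHS) $\HH$. Then $f$ is an orthogonal projection of $f^*$, and the decomposition of $\HH$ in~\cite{elesedy} gives
\[
\inner{\bar f}{f^*}_\HH=\inner{f}{f^*}_\HH=\norm{f}_\HH^2=\norm{\bar f}_\HH^2+\norm{f^\perp}_\HH^2 .
\]
So the multiple of $\bar f$ closest to $f^*$ in $\HH$ has coefficient $1+\norm{f^\perp}_\HH^2/\norm{\bar f}_\HH^2$. The averaged predictor is too small, and $f^\perp$ says by how much. We prove a version of this statement that concerns test error, allows noise, and does not require the kernel to be known.

\subsection{Summary of Contributions}

Theorem~\ref{thm:white}, in Section~\ref{sec:structure}, is a finite sample result for general kernels under a moment condition. It shows that, once the shrinkage of KRR is undone, the squared error on a prescribed subspace $U$ is $O(\dim U/n)$. If $U$ is large and evenly spread over the input space, this error is close to $R(f)\dim U/n$, where $R(f)$ is the test error.

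Section~\ref{sec:gen} contains the answer to our question. Let the inputs be uniform on the sphere in $\mathbb{R}^d$ and let $\Pi_\ell$ project on the harmonics of degree $\ell$. These form a space of dimension $N_\ell$, in which the invariant functions have dimension $D_\ell$. Put
\begin{equation}\label{eq:s}
s_\ell=\frac{\norm{\Pi_\ell f^\perp}}{\sqrt{N_\ell-D_\ell}} .
\end{equation}
Theorem~\ref{thm:calibration} says that there are shrinkage factors $m_\ell\in(0,1)$ with
\[
\frac{\Pi_\ell\bar f}{m_\ell}=\Pi_\ell f^*+O_P\bigl(\sqrt{D_\ell/n}\bigr)
\qquad\text{and}\qquad
\frac{n s_\ell^2}{m_\ell^2}=R(f)+o_P(1).
\]
The right side of the second equation does not depend on $\ell$, so $f^\perp$ determines the ratios of the $m_\ell$. For standard kernels $m_1\to1$ when $n\gg d$. In that case $(s_1/s_\ell)\Pi_\ell\bar f$ estimates $\Pi_\ell f^*$, and $ns_1^2$ estimates the test error.

Theorem~\ref{thm:benefit} turns this into a predictor $\tilde f$, computed from the function $f$ and the group, that is asymptotically at least as good as $\bar f$. The difference can be as large as the whole signal. For an invariant polynomial target of degree $L\ge2$ and, say, the Gaussian kernel, the sample sizes compare as follows.
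\begin{center}
\begin{tabular}{lcc}
 & necessary for $\bar f$ & sufficient for $\tilde f$\\\hline
cyclic shifts of the coordinates & $n\gtrsim d^L$ & $n\gg d^{L-1}$\\
all permutations of the coordinates & $n\gtrsim d^L$ & $n\gg d$
\end{tabular}
\end{center}
The first row is the gain obtained in~\cite{mmm} by training with the invariant kernel. Under Gaussian noise it is optimal even among methods that see the data. Lastly, Theorem~\ref{thm:necessary} shows that $f^\perp$ cannot be dispensed with: if the kernel is unknown, no function of $\bar f$ achieves the second row.

\section{Background and Preliminaries}

We recall the setting of~\cite{elesedy} and then list our additional assumptions. Standard inequalities are collected in Appendix~\ref{app:useful}.

\subsection{Feature Averaging}

A compact group $\G$ acts measurably on a Polish space $\X$ and preserves a probability measure $\mu$. We write $\norm{\cdot}_q$ for the norm of $L_q(\mu)$. Unmarked norms and inner products of functions are those of $L_2(\mu)$. The operator $\OO f(x)=\int_\G f(gx)\,dg$, with $dg$ the Haar probability measure, is the orthogonal projection of $L_2(\mu)$ on the invariant functions~\cite{ez}. We set $\bar f=\OO f$ and $f^\perp=f-\bar f$.

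An example is a pair $Z=(X,Y)$ with $X\sim\mu$, and the target is $f^*(x)=\E[Y\mid X=x]$. The noise may depend on $X$. The test error of a given function and the generalisation gap between two functions are
\[
R(f)=\E_{Z}(Y-f(X))^2,\qquad
\Delta(f,f')=R(f)-R(f')=\norm{f-f^*}^2-\norm{f'-f^*}^2 .
\]

\subsection{Kernel Ridge Regression}

Let $k$ be a measurable kernel with separable RKHS $\HH$ and $M_k=\sup_xk(x,x)<\infty$. Given $n\ge4$ independent examples $Z_i=(X_i,Y_i)$ with Gram matrix $K$ and label vector $\mathbf Y$, KRR with ridge $\rho$ returns
\[
f=\sum_{i=1}^n\alpha_ik(\cdot,X_i),\qquad \alpha=(K+\rho\,\mathrm{Id})^{-1}\mathbf Y .
\]
For $\rho>0$ this minimises $\sum_i(h(X_i)-Y_i)^2+\rho\norm{h}_\HH^2$ over $h\in\HH$. For $\rho=0$ we use the pseudo-inverse.

\subsection{Technical Setup and Assumptions}

For a random variable $V$ we write $\mom{V}{q}=(\E|V|^q)^{1/q}$, and we suppose $\mom{Y}{16}<\infty$. Let $U\subset L_2(\mu)$ be a subspace of dimension $1\le p<\infty$, with orthonormal basis $\phi_1,\dots,\phi_p$ and orthogonal projection $\Pi_U$. Define
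\[
\pi(x,x')=\sum_{j=1}^p\phi_j(x)\phi_j(x'),\qquad
\Phi(x)=\pi(\cdot,x)\in U,\qquad
\nu_U=\mom{\pi(X,X)/p-1}{2}.
\]
Section~\ref{sec:structure} assumes that, for some $B\ge1$,
\begin{itemize}
\item[(A1)] $\rho>0$ and $M_k\le B\rho$;
\item[(A2)] $\norm{h}_{16}^2\le B^2\bigl(\norm{h}^2+\frac\rho n\norm{h}_\HH^2\bigr)$ for all $h\in\HH$;
\item[(A3)] $\norm{\phi}_{16}\le B\norm{\phi}$ for all $\phi\in U$.
\end{itemize}
There and in Appendix~\ref{app:loo}, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $B$. In Section~\ref{sec:gen} we verify (A2) and (A3) on the sphere, and relax (A1) so as to allow $\rho=0$.

\section{Structure of the Trained Predictor}\label{sec:structure}

The group plays no role in this section. We will later apply its result twice, to an invariant subspace and to a subspace annihilated by $\OO$.

For $I\subset\{1,\dots,n\}$, let $K_I$ be the Gram matrix of $(X_i)_{i\in I}$, let $k_I(x)=(k(x,X_i))_{i\in I}$, and set
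\[
c_I(x,x')=k(x,x')-k_I(x)^\top(K_I+\rho\,\mathrm{Id})^{-1}k_I(x').
\]
The subscript $-i$ stands for the set of all indices except $i$. The \emph{effective ridge} is the deterministic function
\[
\gamma(x)=\rho+\E\,c_{-n}(x,x)\in[\rho,\rho+M_k],
\]
and the \emph{unshrunk predictor} on $U$ is
\begin{equation}\label{eq:unshrunk}
\hat f_U=\Pi_Uf+\frac1n\sum_{i=1}^n\gamma(X_i)\alpha_i\Phi(X_i).
\end{equation}
In Section~\ref{sec:gen} it will be a scalar multiple of $\Pi_Uf$.

\subsection{Leaving Out Examples}\label{sec:loo}

Replacing $(k,\rho)$ by $(k/\rho,1)$ changes none of $f$, $\hat f_U$ and the assumptions, and both predictors are linear in the labels. In the proofs we therefore take
\[
\rho=1,\qquad M_k\le B,\qquad \mom{Y}{16}\le1 .
\]
Then $c_I$ is the reproducing kernel of $\HH$ for the norm $\norm{h}_I^2=\norm{h}_\HH^2+\sum_{i\in I}h(X_i)^2$. Let $C_I$ be its integral operator on $L_2(\mu)$. The KRR fit to values $v=(v_i)_{i\in I}$ is $S_Iv=\sum_{i\in I}v_ic_I(\cdot,X_i)$. Applied to a function, $S_I$ uses its values at the $X_i$.

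Let $f_I$ be the fit to the labels in $I$. Its coefficients are $\alpha_i^I=Y_i-f_I(X_i)$. For $z=(x,y)$ put
\[
r_I(z)=y-f_I(x),\qquad t_I(z)=\frac{r_I(z)}{1+c_I(x,x)} .
\]
For $j\notin I$, the Sherman--Morrison formula gives
\begin{equation}\label{eq:update}
f_{I\cup\{j\}}=f_I+t_I(Z_j)\,c_I(\cdot,X_j),\qquad
c_{I\cup\{j\}}(x,x)=c_I(x,x)-\frac{c_I(x,X_j)^2}{1+c_I(X_j,X_j)} .
\end{equation}
In particular $\alpha_i=t_{-i}(Z_i)$. Our estimates are in terms of two functions of $(Z_i)_{i\in I}$,
\[
\kappa_I=\max\Bigl\{1,\ \sup_{h\ne0}\frac{n\norm{h}^2+\norm{h}_\HH^2}{\norm{h}_I^2}\Bigr\},
\qquad
\omega_I=\bigl(\E_Z\,r_I(Z)^{16}\bigr)^{1/16}.
\]
Note that $|t_I|\le|r_I|$ and $\norm{f^*-f_I}\le\omega_I$. The next lemma is proved in Appendix~\ref{app:loo}.

\begin{lemma}\label{lem:loo}
Let $|I|\ge n-2$. For all $x\in\X$, $\phi\in L_2(\mu)$ and $v\in\mathbb{R}^I$:
\begin{itemize}
\item[(i)] $\norm{c_I(\cdot,x)}_{16}^2\lesssim\kappa_I/n$, \ $\norm{C_I\phi}_{16}\lesssim\kappa_I\norm{\phi}/n$ \ and \ $\norm{S_Iv}_{16}^2\lesssim(\kappa_I/n)\sum_{i\in I}v_i^2$;
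\item[(ii)] $\mom{\kappa_I}{24}\lesssim1$ and $\mom{\kappa_I\omega_I}{8}\lesssim1$;
\item[(iii)] $\mom{1+c_{-n}(x,x)-\gamma(x)}{8}\lesssim n^{-1/2}$;
\item[(iv)] $\E|R(f)-\E R(f_{-n})|\lesssim n^{-1/2}$ and $\E R(f)\lesssim1$.
\end{itemize}
\end{lemma}

\subsection{The Error on a Subspace}

\begin{theorem}\label{thm:white}
Under (A1)--(A3), we have $\E\norm{\hat f_U-\Pi_Uf^*}^2\lesssim\mom{Y}{16}^2\,p/n$ and
\[
\E\Bigl|\frac np\norm{\hat f_U-\Pi_Uf^*}^2-R(f)\Bigr|
\lesssim\mom{Y}{16}^2\bigl(p^{-1/2}+n^{-1/4}+\nu_U\bigr).
\]
\end{theorem}

\begin{proof}
Normalise as in Section~\ref{sec:loo}. Write $e=\hat f_U-\Pi_Uf^*$, $F=\norm{e}^2$ and $\varepsilon=p^{-1/2}+n^{-1/4}\le2$. Let $r_i=r_{-i}(Z_i)$, so that $\mom{r_i}{8}\lesssim1$ by Lemma~\ref{lem:loo}(ii). By (A3) and Minkowski's inequality, $\mom{\pi(X,X)}{8}\le B^2p$. Hence
\[
R_U:=\frac1p\,\E[r_n^2\,\pi(X_n,X_n)]\lesssim1,
\qquad
|R_U-\E R(f_{-n})|\le\mom{r_n}{4}^2\,\nu_U\lesssim\nu_U .
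\]
By Lemma~\ref{lem:loo}(iv), it is enough to prove
\begin{equation}\label{eq:goal}
\Bigl|\frac np\,\E F-R_U\Bigr|\lesssim\varepsilon
\qquad\text{and}\qquad
\frac np\sqrt{\Var F}\lesssim\varepsilon .
\end{equation}
We will use the operator $\Sigma=\frac1n\sum_i\Phi(X_i)\otimes\Phi(X_i)$ on $U$. Each $\Phi(X_i)\otimes\Phi(X_i)$ has mean $\mathrm{Id}$ and Hilbert--Schmidt norm $\pi(X_i,X_i)$. Applying (U2) to $\Sigma-\mathrm{Id}$ gives
\begin{equation}\label{eq:sigma}
\mom{1+\norm{\Sigma}_{\mathrm{op}}}{4}\lesssim1+p/\sqrt n\le p\varepsilon^2 .
\end{equation}

\emph{Step 1: the leading term.}
We have $\gamma(X_i)\alpha_i=(1+\delta_i)r_i$, where
\[
\delta_i=\frac{\gamma(X_i)}{1+c_{-i}(X_i,X_i)}-1 .
\]
Conditioning on $X_i$ and using Lemma~\ref{lem:loo}(iii) gives $\mom{\delta_i}{8}\lesssim n^{-1/2}$. Put $g_i=r_i\Phi(X_i)-\Pi_U(f^*-f_{-i})$, which has mean zero given all the examples other than $Z_i$. Then
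\begin{equation}\label{eq:split}
e=\frac1n\sum_ig_i+\frac1n\sum_i\delta_ir_i\Phi(X_i)+\frac1n\sum_i\Pi_U(f-f_{-i}).
\end{equation}
The second term has squared norm at most $\norm{\Sigma}_{\mathrm{op}}\cdot\frac1n\sum_i\delta_i^2r_i^2$. By H\"older's inequality and \eqref{eq:sigma}, this has mean $O(p\varepsilon^2/n)$. By \eqref{eq:update} and Lemma~\ref{lem:loo},
\[
\E\norm{f-f_{-i}}^2\lesssim\E[\omega_{-i}^2\kappa_{-i}]/n\lesssim1/n\le p\varepsilon^2/n,
\]
so the third term has mean square $O(p\varepsilon^2/n)$ too.

\emph{Step 2: the mean.}
On the diagonal,
\[
\E\norm{g_1}^2=pR_U-\E\norm{\Pi_U(f^*-f_{-1})}^2=pR_U+O(1).
\]
For the cross terms, condition on the examples in $I=\{3,\dots,n\}$ and abbreviate $c=c_I$, $c_x=c(\cdot,x)$ and $t_j=t_I(Z_j)$. Define
\[
g(z)=r_I(z)\Phi(x)-\Pi_U(f^*-f_I),\qquad
w(x,x')=c(x,x')\Phi(x)-\Pi_Uc_{x'} .
\]
By \eqref{eq:update}, $g_1=g(Z_1)-t_2\,w(X_1,X_2)$ and $g_2=g(Z_2)-t_1\,w(X_2,X_1)$. The function $g$ has mean zero, and $w$ has mean zero in its first argument. Three of the four products therefore vanish in expectation, leaving
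\[
\E\inner{g_1}{g_2}=\E[t_1t_2H(X_1,X_2)],\qquad H(x,x')=\inner{w(x,x')}{w(x',x)} .
\]
With $u(x)=\inner{\Phi(x)}{c_x}$ we have
\[
H(x,x')=c(x,x')^2\pi(x,x')-c(x,x')\bigl(u(x)+u(x')\bigr)+\inner{\Pi_Uc_x}{\Pi_Uc_{x'}} .
\]
Since $\norm{\Phi(x)}^2=\pi(x,x)$, Lemma~\ref{lem:loo}(i) and (A3) give
\[
\norm{c_x^2\,\Phi(x)}\le\norm{c_x}_8^2\norm{\Phi(x)}_4\lesssim\frac{\kappa_I}n\sqrt{\pi(x,x)},
\qquad
\norm{c_x}\,|u(x)|\lesssim\frac{\kappa_I}n\sqrt{\pi(x,x)} .
\]
The last term of $H$ is $O(\kappa_I/n)$ pointwise. As $\int\pi(x,x)\,d\mu=p$, the norm of $H$ in $L_2(\mu\otimes\mu)$ is $O(\kappa_I\sqrt p/n)$. By Cauchy--Schwarz,
\[
|\E\inner{g_1}{g_2}|\lesssim\E[\omega_I^2\kappa_I]\sqrt p/n\lesssim\sqrt p/n .
\]
Hence $\frac np\,\E\norm{\frac1n\sum_ig_i}^2=R_U+O(p^{-1/2})$. Together with Step~1 and Cauchy--Schwarz, this proves the first half of \eqref{eq:goal}.

\emph{Step 3: the variance.}
Now let $I=\{1,\dots,n-1\}$ and
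\[
e_I=\Pi_U(f_I-f^*)+\frac1n\sum_{i\in I}\gamma(X_i)\alpha_i^I\Phi(X_i),\qquad F_I=\norm{e_I}^2,\qquad\beta=e-e_I .
\]
By \eqref{eq:update}, $\alpha_i-\alpha_i^I=-t_I(Z_n)c_I(X_i,X_n)$ for $i\in I$. Consequently, for every $\phi\in U$,
\[
\inner{\beta}{\phi}=\frac1n\,t_I(Z_n)\,(W\phi)(X_n),
\qquad
W\phi=nC_I\phi+\gamma\phi-S_I(\gamma\phi).
\]
The operator $W$ does not depend on $Z_n$. By Lemma~\ref{lem:loo}(i) and (A3),
\begin{equation}\label{eq:W}
\norm{W\phi}_{16}^2\lesssim\kappa_I^2\Bigl(\norm{\phi}^2+\frac1n\sum_{i\in I}\phi(X_i)^2\Bigr)
\qquad\text{for all }\phi\in U .
\end{equation}
For a basis function, this yields $\mom{W\phi_j(X_n)}{8}\lesssim\mom{\kappa_I}{16}(1+\norm{\phi_j}_{16})\lesssim1$. Summing over the basis,
\[
\mom{\norm{\beta}^2}{2}\le\frac1{n^2}\sum_j\mom{r_n}{8}^2\mom{W\phi_j(X_n)}{8}^2\lesssim\frac p{n^2} .
\]
Next apply \eqref{eq:W} to $\phi=e_I$, for which the bracket is at most $(1+\norm{\Sigma}_{\mathrm{op}})F_I$. Integrating over $Z_n$ first, and then using H\"older's inequality with exponents $4,4,2$,
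\[
\E\inner{\beta}{e_I}^2\lesssim\frac1{n^2}\,\E\bigl[\kappa_I^2\omega_I^2(1+\norm{\Sigma}_{\mathrm{op}})F_I\bigr]
\lesssim\frac{p\varepsilon^2}{n^2}\mom{F_I}{2} .
\]
Let $v=\frac np\sqrt{\Var F}$. This is finite, because $F$ is at most a constant depending on $n$ and $B$ times $(1+\sum_iY_i^2)(1+\sum_i\pi(X_i,X_i))$. From $F_I\le2F+2\norm{\beta}^2$ and Step~2 we get $\mom{F_I}{2}\lesssim(1+v)p/n$. Since $F-F_I=2\inner{\beta}{e_I}+\norm{\beta}^2$, the Efron--Stein inequality (U1) and symmetry give
\[
v^2\le\frac{n^3}{p^2}\,\E(F-F_I)^2\lesssim\varepsilon^2(1+v)+\frac1n .
\]
As $1/n\le\varepsilon^2\le4$, it follows that $v\lesssim\varepsilon$.
\end{proof}

\section{Generalisation}\label{sec:gen}

\subsection{Dot-Product Kernels}

From now on $\X$ is the unit sphere in $\mathbb{R}^d$ with $d\ge3$, the measure $\mu$ is uniform, and $\G$ is a closed subgroup of $O(d)$. We use standard facts about spherical harmonics~\cite{ah}. The space $V_\ell$ of harmonics of degree $\ell$ has dimension $N_\ell$, which increases with $\ell$ and satisfies $(d-1)^\ell/\ell!\le N_\ell\le d^\ell$. Its projection $\Pi_\ell$ has kernel $N_\ell P_\ell(x^\top x')$, where $P_\ell$ is the Gegenbauer polynomial with $P_\ell(1)=1$. This projection commutes with $\OO$. We put $D_\ell=\dim\OO V_\ell$.

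A dot-product kernel has the form
\[
k(x,x')=\sum_{\ell\ge0}b_\ell P_\ell(x^\top x'),\qquad b_\ell\ge0,\qquad M_k=\sum_\ell b_\ell<\infty .
\]
Its eigenvalue on $V_\ell$ is $\lambda_\ell=b_\ell/N_\ell$. We fix a degree $L\ge1$ and constants $a,A\ge1$, and write $D=D_0+\dots+D_L$.

\begin{lemma}\label{lem:sphere}
Let $n\le d^a$ and $M_k\le A\rho$. Let $U$ be a non-zero subspace of $V_\ell$, where $\ell\le L$ and $b_\ell>0$. Then (A1)--(A3) hold with $B$ depending only on $a,A,L$. The function $\gamma$ is constant, and
\[
\hat f_U=\frac{\Pi_Uf}{m_\ell}\quad\text{with}\quad m_\ell=\frac{n\lambda_\ell}{n\lambda_\ell+\gamma},
\qquad\qquad
\nu_U\le\frac{2\ell N_\ell}{\sqrt{d-1}\,\dim U} .
\]
\end{lemma}

\begin{proof}
Hypercontractivity (U4) gives (A3). For (A2), let $j=\lceil8a\rceil$ and split $h\in\HH$ into its part $h'$ of degree below $j$ and the remainder $h''$. By (U4), $\norm{h'}_{16}\le j15^{j/2}\norm{h}$. Also $\norm{h''}_\infty^2\le M_k\norm{h}_\HH^2$ and $\norm{h''}^2\le M_k\norm{h}_\HH^2/N_j$. Therefore
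\[
\norm{h''}_{16}^2\le\norm{h''}^{1/4}\norm{h''}_\infty^{7/4}\le A\rho\,N_j^{-1/8}\norm{h}_\HH^2 .
\]
Since $N_j^{1/8}$ is at least a constant multiple of $n$, (A2) follows.

Rotation invariance of $k$ and $\mu$ makes $\gamma$ constant. We have $\Pi_Uf=\lambda_\ell\sum_i\alpha_i\Phi(X_i)$, so \eqref{eq:unshrunk} equals $(1+\gamma/(n\lambda_\ell))\Pi_Uf$.

Finally, let $\zeta_x=N_\ell P_\ell(x^\top\cdot)$, so that $\pi(x,x)=\norm{\Pi_U\zeta_x}^2$. We have $\norm{\zeta_x}^2=N_\ell$. The derivative of $\zeta_x$ along a unit tangent vector has squared norm $N_\ell P_\ell'(1)$, and $P_\ell'(1)=\ell(\ell+d-2)/(d-1)\le\ell^2$. Thus the gradient of $x\mapsto\pi(x,x)$ has length at most $2\ell N_\ell$, and the Poincar\'e inequality (U5) bounds $\nu_U$.
\end{proof}

We now consider a sequence of problems with $d\to\infty$ and $n\to\infty$. Everything except $L,a,A$ may vary along the sequence. To include interpolation, we count the very high degrees of the kernel as part of the ridge, as in~\cite{gmmm}. Put
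\[
J=L+\lceil6a\rceil,\qquad k'=\sum_{\ell\le J}b_\ell P_\ell,\qquad\rho'=\rho+\sum_{\ell>J}b_\ell .
\]
Our standing assumptions are:
\begin{itemize}
\item[(S1)] $n\le d^a$, $\mom{Y}{16}\le A$, and $f^*$ is $\G$-invariant;
\item[(S2)] $\rho\ge0$, $b_0,\dots,b_L>0$, and $M_k\le A\rho'$;
\item[(S3)] $N_\ell-D_\ell\ge N_\ell/A$ for $1\le\ell\le L$.
\end{itemize}
The predictor $f$ is trained with $(k,\rho)$, while $\gamma$ and $m_\ell$ denote the constants of Lemma~\ref{lem:sphere} for $(k',\rho')$. Thus $\rho'\le\gamma\le(1+A)\rho'$. The target need not be a polynomial, and the critical sample sizes $n\asymp d^\ell$ are allowed.

\paragraph{Examples of kernels.}
Call $k$ \emph{standard} if $k(x,x')=\sum_ja_j(x^\top x')^j$ for a fixed summable sequence $a_j>0$. The Gaussian and Laplace kernels of fixed bandwidth are standard. The monomial $t^j$ is a convex combination of $P_0,\dots,P_j$ whose weight on $P_j$ tends to $1$, so $b_\ell\to a_\ell$ for each $\ell$. Hence a standard kernel satisfies (S2) for some $A$ with any fixed ridge, including $\rho=0$. It has $m_0\to1$, and $m_1\to1$ when $n/d\to\infty$.

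\paragraph{Examples of groups.}
Suppose $\G$ permutes the coordinates transitively. Every orbit of monomials of degree $\ell\ge1$ contains a multiple of $x_1$, so $D_\ell\le d^{\ell-1}$ and (S3) holds for large $d$. For the full symmetric group, $D_\ell$ is at most the number of partitions of $\ell$.

\subsection{What the Non-Invariant Part Measures}

\begin{theorem}\label{thm:calibration}
Assume (S1)--(S3), let $s_\ell$ be as in \eqref{eq:s}, and let $\epsilon=d^{-1/2}+n^{-1/4}$. Then $R(f)=O_P(1)$ and
\begin{itemize}
\item[(a)] $\norm{\Pi_\ell\bar f/m_\ell-\Pi_\ell f^*}^2=O_P(D_\ell/n)$ for $0\le\ell\le L$;
\item[(b)] $ns_\ell^2/m_\ell^2=R(f)+O_P(\epsilon)$ for $1\le\ell\le L$;
\item[(c)] $\sum_{\ell>L}\norm{\Pi_\ell f}^2=O_P(n/d^{L+1}+n^{-2})$.
\end{itemize}
If also $1/R(f)=O_P(1)$, then for $1\le\ell\le L$,
\begin{equation}\label{eq:recover}
\Bigl\lVert\frac1{m_1}\cdot\frac{s_1}{s_\ell}\,\Pi_\ell\bar f-\Pi_\ell f^*\Bigr\rVert=O_P\bigl(\sqrt{D_\ell/n}+\epsilon\bigr).
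\end{equation}
\end{theorem}

\begin{proof}
Rescale so that $\rho'=1$. We first prove the claims for the predictor $f'$ trained with $(k',1)$, to which Lemma~\ref{lem:sphere} applies. Lemma~\ref{lem:loo}(iv) gives $R(f')=O_P(1)$.

For (a), apply Theorem~\ref{thm:white} to $U=\OO V_\ell$. If $D_\ell=0$ both sides vanish.

For (b), apply it to $U=(\mathrm{Id}-\OO)V_\ell$. Invariance of the target gives $\Pi_Uf^*=0$, so $\frac np\norm{\hat f_U-\Pi_Uf^*}^2$ is exactly $ns_\ell^2/m_\ell^2$. By (S3) and Lemma~\ref{lem:sphere}, both $p^{-1/2}$ and $\nu_U$ are $O(d^{-1/2})$.

For (c), the squared RKHS norm of $f'$ is at most $\sum_iY_i^2=O_P(n)$, and the eigenvalues in degrees above $L$ are at most $A/N_{L+1}$.

We now pass from $f'$ to $f$. Let $K'$ and $\alpha'$ be the Gram matrix and coefficients of $f'$, and let $|\cdot|_q$ denote the $\ell_q$ norm on $\mathbb{R}^n$. Then $K+\rho\,\mathrm{Id}=K'+\mathrm{Id}+E$, where $E$ is the off-diagonal part of the Gram matrix of $k-k'$. For each $x$,
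\[
\norm{(k-k')(\cdot,x)}^2=\sum_{\ell>J}b_\ell^2/N_\ell\le1/N_{J+1}=O(n^{-6}d^{-L}).
\]
So the Frobenius norm of $E$ is $O_P(n^{-2}d^{-L/2})$. We have $|\alpha'|_2\le|\mathbf Y|_2=O_P(\sqrt n)$. When $\norm{E}_{\mathrm{op}}\le1/2$, also $|\alpha-\alpha'|_2\le2\norm{E}_{\mathrm{op}}|\alpha'|_2$. Hence $|\alpha-\alpha'|_1=O_P(n^{-1}d^{-L/2})$. For $\ell\le L$ this gives
\[
\frac{\norm{\Pi_\ell(f-f')}}{m_\ell}\le\Bigl(\lambda_\ell+\frac\gamma n\Bigr)\sqrt{N_\ell}\,|\alpha-\alpha'|_1=O_P(1/n).
\]
Likewise $\norm{f-f'}\le A|\alpha-\alpha'|_1+N_{J+1}^{-1/2}|\alpha'|_1=O_P(1/n)$. These errors change $\sqrt n\,s_\ell/m_\ell$ by $O_P(n^{-1/2})$ and the test error by $O_P(1/n)$. So $R(f)=O_P(1)$ and (a)--(c) hold for $f$.

If $1/R(f)=O_P(1)$, dividing (b) at degree $1$ by (b) at degree $\ell$ gives
\begin{equation}\label{eq:ratio}
\frac{s_1m_\ell}{s_\ell m_1}=1+O_P(\epsilon).
\end{equation}
Combining this with (a) and $\norm{f^*}\le A$ proves \eqref{eq:recover}.
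\end{proof}

The theorem shows where feature averaging falls short. Since $m_\ell\le\min\{1,An/N_\ell\}$ and $D_\ell\le N_\ell$, part (a) implies
\begin{equation}\label{eq:barrier}
\norm{\Pi_\ell\bar f}^2=O_P(n/d^\ell),
\end{equation}
whatever the group. Thus $\bar f$ misses degree $\ell$ of the target while $n=o(d^\ell)$, in agreement with~\cite{mmm}. Yet as soon as $n\gg D_\ell$, that degree is present in $\bar f$ with the right shape, and only its amplitude is wrong. Equation~\eqref{eq:recover} restores all the amplitudes up to the common factor $m_1$. For the symmetric group it does so however slowly $n$ grows.

The condition $1/R(f)=O_P(1)$ only asks that $f$ has some test error. It holds if the noise variance is bounded below. By \eqref{eq:barrier}, it also holds without noise if $\norm{\Pi_\ell f^*}$ is bounded below for some $\ell\le L$ with $n=o(d^\ell)$.

Part (b) has two further consequences. When $m_1\to1$, it gives an estimate of the test error that uses no labels:
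\[
R(f)=ns_1^2+o_P(1).
\]
It also identifies the contribution of degree $\ell$ to the gap $\Delta(f,\bar f)=\norm{f^\perp}^2$ as $(N_\ell-D_\ell)\,m_\ell^2\,(R(f)+o_P(1))/n$. The noise term in the lower bound of~\cite{elesedy} is a sum of terms of this form, with the noise variance in place of $R(f)$ and $n\lambda_\ell/(nM_k+\rho)$ in place of $m_\ell$.

\subsection{Generalisation Benefit over Feature Averaging}

A degree should be rescaled only if its invariant part stands out from the noise, and $f^\perp$ supplies the noise level as well. Choose any threshold $\tau\to\infty$, for instance $\tau=\log d$. Call a degree $1\le\ell\le L$ \emph{selected} if $s_\ell>0$ and $\norm{\Pi_\ell\bar f}^2\ge\tau D_\ell s_\ell^2$. The corrected predictor is
\begin{equation}\label{eq:tilde}
\tilde f=\bar f+\sum_{\ell\text{ selected}}\Bigl(\frac{s_1}{s_\ell}-1\Bigr)\Pi_\ell\bar f .
\end{equation}
It is invariant, and it is determined by $f$, $\G$, $L$ and $\tau$. It uses $f^\perp$ only through the numbers $s_1,\dots,s_L$.

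\begin{theorem}\label{thm:benefit}
Assume (S1)--(S3), $m_1\to1$ and $1/R(f)=O_P(1)$. Let $\mathcal L$ be the set of degrees $1\le\ell\le L$ for which $\tau D_\ell=o(n)$. Then $\norm{\Pi_\ell(\tilde f-f^*)}=o_P(1)$ for each $\ell\in\mathcal L$, and
\[
\Delta(\bar f,\tilde f)\ge\sum_{\ell\in\mathcal L}(1-m_\ell)^2\norm{\Pi_\ell f^*}^2-o_P(1).
\]
\end{theorem}

\begin{proof}
The gap is a sum over degrees, and the two predictors can differ only in degrees $1\le\ell\le L$ with $D_\ell\ge1$. Fix such a degree and write
\[
h=\Pi_\ell\bar f/m_\ell,\qquad\theta=\Pi_\ell f^*,\qquad\hat R=ns_\ell^2/m_\ell^2 .
\]
By Theorem~\ref{thm:calibration}, $\norm{h-\theta}^2=O_P(D_\ell/n)$, and both $\hat R$ and $1/\hat R$ are $O_P(1)$. Outside an event of vanishing probability, $\ell$ is selected exactly when $\norm{h}^2\ge\tau\hat RD_\ell/n$.

On the event that $\ell$ is selected, $\norm{h-\theta}^2\le O_P(1/\tau)\norm{h}^2$. As $\norm{\theta}\le A$, this forces $\norm{h-\theta}=o_P(1)$. By \eqref{eq:ratio}, $\Pi_\ell\tilde f=(1+o_P(1))h$, so $\norm{\Pi_\ell\tilde f-\theta}=o_P(1)$. Off this event, $\Pi_\ell\tilde f=\Pi_\ell\bar f$. In both cases the degree contributes at least $-o_P(1)$ to the gap.

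Now let $\ell\in\mathcal L$, so that $\norm{h-\theta}=o_P(1)$. On the event that $\ell$ is not selected, $\norm{h}=o_P(1)$, and so $\norm{\Pi_\ell\tilde f-\theta}=\norm{m_\ell h-\theta}=o_P(1)$ there too. This proves the first claim. The second follows because $\norm{\Pi_\ell\bar f-\theta}^2=(1-m_\ell)^2\norm{\theta}^2+o_P(1)$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $k$ be standard, fix $\rho\ge0$ and $L\ge2$, and assume (S1) and (S3). Let $f^*$ be an invariant polynomial of degree $L$ with $\norm{\Pi_Lf^*}=1$. If
\[
d+\tau D=o(n)\qquad\text{and}\qquad n=o(d^L),
\]
then
\[
\norm{\bar f-f^*}^2\ge1-o_P(1)\qquad\text{while}\qquad\norm{\tilde f-f^*}^2=o_P(1).
\]
\end{corollary}

\begin{proof}
The first statement follows from \eqref{eq:barrier}. It implies $R(f)\ge R(\bar f)\ge1-o_P(1)$, so Theorem~\ref{thm:benefit} applies and handles degrees $1$ to $L$. Theorem~\ref{thm:calibration}(a) and $m_0\to1$ handle degree $0$. Theorem~\ref{thm:calibration}(c) handles the rest.
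\end{proof}

Since $\tau$ may diverge as slowly as we like, this gives the table in the introduction. The requirement $n/D\to\infty$ applies to every method. To see this, let $U=\OO(V_0\oplus\dots\oplus V_L)$, draw the target from $N(0,\mathrm{Id}/D)$ on $U$, and add standard Gaussian noise. With $\Sigma$ as in \eqref{eq:sigma}, any estimator that sees the data has mean squared error at least
\[
\E\operatorname{Tr}\bigl((D\,\mathrm{Id}+n\Sigma)^{-1}\bigr)\ge\frac D{D+n},
\]
by the formula for the Gaussian posterior and Jensen's inequality.

\subsection{The Averaged Predictor Is Not Enough}

Someone who knows $k$, $\rho$ and $n$ can compute the $m_\ell$ and use Theorem~\ref{thm:calibration}(a) directly. We now show that without this knowledge $f^\perp$ is needed, even if the kernel is one of only two candidates.

\begin{theorem}\label{thm:necessary}
Let $L\ge2$, assume (S3) and $D_L\ge1$, and let $d+D^2=o(n)$ and $n=o(d^L)$. Consider the sequences of problems in which $\rho=1$, the noise is independent and standard Gaussian, the targets are invariant polynomials of degree at most $L$ with bounded norms, and each kernel is one of
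\[
k^{(1)}=\sum_{\ell\le L}P_\ell,\qquad k^{(2)}=\sum_{\ell<L}P_\ell+\frac{P_L}{4(L+2)} .
\]
On every such sequence, $\norm{\tilde f-f^*}=o_P(1)$ with $\tau=\log d$. There are no measurable maps $\Psi_d$ such that $\norm{\Psi_d(\bar f)-f^*}=o_P(1)$ on every such sequence.
\end{theorem}

\begin{proof}
Here $m_0,m_1\to1$, $R(f)\ge1$ and $D\log d=o(n)$, and $f$ has degree at most $L$. The labels have bounded moments by (U4). So the first claim follows from Theorems~\ref{thm:calibration}(a) and~\ref{thm:benefit}.

For the second, let $U=\OO(V_0\oplus\dots\oplus V_L)$, which contains $\bar f$. Let $m^{(j)}$ be the operator on $U$ that multiplies degree $\ell$ by the factor $m_\ell$ of $k^{(j)}$, and put $Q=(m^{(2)})^{-1}m^{(1)}$. Both effective ridges lie in $[1,L+2]$. Hence $Q$ and $Q^{-1}$ are bounded uniformly in $d$. Moreover $Q$ multiplies degree $L$ by at least $4(L+2)/(L+2+n/N_L)$, which exceeds $3$ for large $d$.

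Let $\theta$ be a centred Gaussian vector in $U$ whose covariance $\Gamma$ equals $\mathrm{Id}/D_\ell$ on each non-zero $\OO V_\ell$. Experiment~1 uses kernel $k^{(1)}$ and target $\theta$. Experiment~2 uses kernel $k^{(2)}$ and target $Q\theta$. In both, set
\[
w=(m^{(1)})^{-1}\bar f,\qquad e=w-\theta .
\]
In Experiment~2, $e=Q^{-1}\bigl((m^{(2)})^{-1}\bar f-Q\theta\bigr)$. Apply Theorem~\ref{thm:white} and Lemma~\ref{lem:sphere} to each degree, conditionally on $\theta$, using (U4) to bound $\mom{Y}{16}$ by a multiple of $1+\norm{\theta}$. Since $\E\norm{\theta}^2\le L+1$, we get $\E\norm{e}^2=O(D/n)$ in both experiments.

Given the inputs, $e$ is linear in the independent standard Gaussian vectors $z=\Gamma^{-1/2}\theta$ and $\xi$, the noise. So $\Gamma^{-1/2}w=z+E_1z+E_2\xi$ for matrices $E_1,E_2$ depending on the inputs, and
\[
\E\bigl[\norm{E_1}_F^2+\norm{E_2}_F^2\bigr]=\E\norm{\Gamma^{-1/2}e}^2=O(D^2/n)\to0 .
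\]
Conditionally on the inputs, $\Gamma^{-1/2}w$ is therefore a centred Gaussian whose covariance differs from $\mathrm{Id}$ by $o_P(1)$ in Frobenius norm. By (U6), its law approaches the standard Gaussian in total variation. Hence the laws of $\bar f$ in the two experiments are at total variation distance $o(1)$.

Suppose $\Psi_d$ succeeds on every sequence. Then it succeeds uniformly over the two kernels and over targets in any fixed ball. Since $\norm{\theta}=O_P(1)$, it succeeds in both experiments. Thus $\norm{\Psi_d(\bar f)-w}=o_P(1)$ in Experiment~1, and $\norm{\Psi_d(\bar f)-Qw}=o_P(1)$ in Experiment~2. The latter statement concerns only the law of $\bar f$, so it holds in Experiment~1 as well. This gives $\norm{(Q-\mathrm{Id})\theta}=o_P(1)$. But $\norm{(Q-\mathrm{Id})\theta}\ge2\norm{\Pi_L\theta}$, and $\norm{\Pi_L\theta}^2$ has mean $1$ and variance at most $2$, so it cannot tend to zero in probability.
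\end{proof}

For the symmetric group $D$ is bounded, and $D_L\ge1$ because the zonal harmonic about $(1,\dots,1)/\sqrt d$ is invariant. Theorem~\ref{thm:necessary} then covers the whole range $d\ll n\ll d^L$.

\section{Related Work}

The benefit of feature averaging is analysed in~\cite{lyle,ez,elesedy}, and the decomposition $f=\bar f+f^\perp$ is taken from the last two. Later work treats the averaging of local estimators with a retuned bandwidth~\cite{ca}, inputs whose distribution breaks the symmetry~\cite{lawrence}, and the number of group elements needed to approximate the average~\cite{tw}. These works study the average itself. We know of none that uses the remainder to correct it.

Sharp gains in sample complexity are known for methods that use the group during training, through invariant kernels~\cite{mmm,bvb,tj} or projection on invariant eigenfunctions~\cite{soleymani}. The closest of these is~\cite{mmm}, which also considers averaging after training and finds it inferior. Equation~\eqref{eq:barrier} is a version of that finding. Corollary~\ref{cor:main} shows that the missing gain can nonetheless be recovered from the trained predictor, for every group satisfying (S3).

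The principle behind Theorem~\ref{thm:white}, that ridge regression acts as a shrinkage of the target plus noise of variance $R(f)/n$, is not ours. It appears under a Gaussian model for kernel eigenfunctions in~\cite{jacot,simon}. For linear models it is made rigorous in~\cite{bz,hx}, and \eqref{eq:unshrunk} is a kernel analogue of the debiased estimators studied there. Misiakiewicz and Saeed~\cite{ms} prove deterministic equivalents for the test error of KRR under a concentration assumption on the eigenfunctions. We need the realised error on a prescribed subspace, and have proved this directly. The proof borrows the small-ball method~\cite{km}, and its treatment of cross terms follows a device from the theory of algorithmic stability~\cite{fv}.

Dobriban and Sheng~\cite{ds} observed that an average of ridge estimators from separate datasets should be scaled up. An identity like the one in our introduction underlies the acceleration of alternating projections in~\cite{gk}. Empirically, the failure of a network to be invariant is correlated with its test error~\cite{deng,gruver}. Theorem~\ref{thm:calibration}(b) is a precise relation of this kind for kernels.

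\section{Discussion}

An invariant target has no component in the directions annihilated by $\OO$. Whatever appears there is noise that has passed through the same shrinkage as the signal. We have shown that this makes $f^\perp$ a measurement of the training procedure, and that the measurement is accurate enough to recover the sample complexity gain of invariance after training.

The results have limits. The correction needs a known input distribution, and eigenspaces in which the invariant and non-invariant functions share an eigenvalue. We have proved it only on the sphere. It fixes the overall scale only when $m_1\to1$. Its variance is governed by the residuals of $f$ rather than by the label noise, so we do not claim to match the error of retraining when the noise is small. We have also treated the integrals defining $\Pi_\ell\bar f$ and $s_\ell$ as exact, although rescaling would amplify any error in computing them. It would be interesting to know whether \eqref{eq:tilde} has an analogue for networks that learn their features.

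\appendix

\section{Useful Results}\label{app:useful}

\begin{itemize}
\item[(U1)] \emph{Efron--Stein}~\cite{blm}. If $F$ is a square-integrable function of independent $Z_1,\dots,Z_n$, and $F_j$ is a function of all of them except $Z_j$, then $\Var F\le\sum_j\E(F-F_j)^2$.

\item[(U2)] \emph{Burkholder}~\cite{burkholder}, combined with Minkowski's inequality. For martingale differences $d_j$ in a Hilbert space and $q\ge2$, we have $\mom{\norm{\sum_jd_j}}{q}^2\le(q-1)^2\sum_j\mom{\norm{d_j}}{q}^2$.

\item[(U3)] \emph{Rademacher bound with contraction}~\cite{mrt}. Let $\chi:\mathbb{R}\to[0,b]$ be $\Lambda$-Lipschitz and let $X_1,\dots,X_m$ be independent with law $\mu$. With probability at least $1-e^{-2mt^2/b^2}$, every $h$ with $\norm{h}_\HH\le r$ satisfies
\[
\frac1m\sum_{i=1}^m\chi(h(X_i))\ge\E\chi(h(X))-2\Lambda r\sqrt{M_k/m}-t .
\]

\item[(U4)] \emph{Hypercontractivity}~\cite{beckner}. For $h\in V_\ell$ and $q\ge2$, $\norm{h}_q\le(q-1)^{\ell/2}\norm{h}$.

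\item[(U5)] \emph{Poincar\'e inequality}. A smooth function $h$ on the unit sphere in $\mathbb{R}^d$ satisfies $\Var h(X)\le\E|\nabla h(X)|^2/(d-1)$, since $d-1$ is the first non-zero eigenvalue of the Laplacian.

\item[(U6)] If $E$ is symmetric with $\norm{E}_F\le1/2$, then $N(0,\mathrm{Id}+E)$ is within total variation distance $\norm{E}_F$ of $N(0,\mathrm{Id})$. Indeed, the relative entropy is $\frac12(\operatorname{Tr}E-\log\det(\mathrm{Id}+E))\le\frac12\norm{E}_F^2$, and Pinsker's inequality applies.
\end{itemize}

\section{Results leading to Theorem~\ref{thm:white}}\label{app:loo}

We keep the notation and normalisation of Section~\ref{sec:loo}.

\begin{lemma}\label{lem:kappa}
If $|I|\ge n-2$, then $\mom{\kappa_I}{24}\lesssim1$.
\end{lemma}

\begin{proof}
Let $\Theta=4B^2$ and $\chi(t)=\min\{t^2,\Theta^2\}$. This function is $2\Theta$-Lipschitz and satisfies $\chi(t)\ge t^2-t^4/\Theta^2$. Choose $\eta\in(0,1/8]$, depending only on $B$, with $4\Theta\sqrt{2\eta B}\le1/4$.

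Consider the functions with $\norm{h}=1$ and $\norm{h}_\HH^2\le\eta n$. By (A2) they have $\norm{h}_4^4\le4B^4$, so $\E\chi(h(X))\ge3/4$. Apply (U3) with $m=|I|\ge n/2$ and $t=1/4$. With probability at least $1-e^{-n/(16\Theta^4)}$, all these functions satisfy
\[
\sum_{i\in I}h(X_i)^2\ge|I|/4\ge\eta n .
\]
The other functions with $\norm{h}=1$ have $\norm{h}_\HH^2>\eta n$. On this event, then, $\norm{h}_I^2\ge\eta n\norm{h}^2$ for all $h\in\HH$, and so $\kappa_I\le1+1/\eta$. We always have $\kappa_I\le1+nB$, because $\norm{h}^2\le B\norm{h}_\HH^2$. The exceptional event is exponentially unlikely, so the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
(i) By (A2) and the definition of $\kappa_I$, every $h\in\HH$ satisfies
\[
\norm{h}^2\le\frac{\kappa_I}n\norm{h}_I^2,\qquad\norm{h}_{16}^2\le B^2\frac{\kappa_I}n\norm{h}_I^2 .
\]
It remains to bound $\norm{\cdot}_I$ for the three functions. First, $\norm{c_I(\cdot,x)}_I^2=c_I(x,x)\le B$. Second, $\inner{C_I\phi}{h}_I=\inner{\phi}{h}$ for all $h$, so $\norm{C_I\phi}_I^2\le\kappa_I\norm{\phi}^2/n$. Third, $\inner{S_Iv}{h}_I=\sum_{i\in I}v_ih(X_i)$ for all $h$, so $\norm{S_Iv}_I^2\le\sum_{i\in I}v_i^2$.

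(ii) The first bound is Lemma~\ref{lem:kappa}. Let $y=(\frac1n\sum_{i\in I}Y_i^2)^{1/2}$, so that $\mom{y}{16}\le1$. By (i), $\omega_I\lesssim1+\kappa_I^{1/2}y$. Hence
\[
\mom{\kappa_I\omega_I}{8}\lesssim\mom{\kappa_I}{8}+\mom{\kappa_I}{24}^{3/2}\mom{y}{16}\lesssim1 .
\]

(iii) Let $I=\{1,\dots,n-1\}$, and let $d_j$ be the martingale differences of $c_I(x,x)$ as the inputs are revealed in order. Subtracting $c_{I\setminus\{j\}}(x,x)$, which does not depend on $X_j$, leaves the $j$th difference unchanged. By \eqref{eq:update}, (i) and (ii),
\[
\mom{d_j}{8}\le2\mom{c_{I\setminus\{j\}}(x,X_j)^2}{8}\lesssim\mom{\kappa_{I\setminus\{j\}}}{8}/n\lesssim1/n .
\]
The sum of the $d_j$ is $1+c_I(x,x)-\gamma(x)$, so (U2) gives the claim.

(iv) With the same $I$, equation~\eqref{eq:update} gives
\[
R(f)-R(f_I)=-2t_I(Z_n)\,\bigl(C_I(f^*-f_I)\bigr)(X_n)+t_I(Z_n)^2\norm{c_I(\cdot,X_n)}^2 .
\]
By (i) and H\"older's inequality, the right side has $L_2$ norm $O(\kappa_I\omega_I^2/n)$ as a function of $Z_n$. By (ii), $\mom{R(f)-R(f_I)}{2}\lesssim1/n$. So the two means differ by $O(1/n)$, and (U1) gives $\Var R(f)\lesssim1/n$. Finally, $\E R(f_I)\le\E\omega_I^2\lesssim1$.
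\end{proof}

\end{document}
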